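# Scale-free Non-collaborative Protocol Design for Global Regulated Output Synchronization of Heterogeneous Non-introspective Agents Subject to Input Saturation and Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when non-identical linear agents with saturating inputs can track an exosystem from all initial conditions, if each agent knows only its own model, measures only a weighted sum of relative outputs, and transmits nothing. The graph is directed and unknown. Its weights are bounded and piecewise constant, switch at a bounded rate, and connect the agents to the exosystem jointly and uniformly in time. For an exosystem without decaying modes, the problem is solvable if and only if every agent is stabilizable and detectable, has no eigenvalue in the open right half plane, and can reproduce every reference with zero input. These conditions are necessary even for a centralized controller. The design also tracks references that require a steady-state input, provided this input is a sum of sinusoids of known frequencies and stays strictly inside the saturation limits. The protocols are nonlinear, have a vanishing gain, and use local clocks with a common rate and arbitrary offsets. Measurements are assumed noise-free.

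**Keywords:** Heterogeneous multi-agent systems, Input saturation, Switching graphs, Scale-free protocol design

## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is most useful when it can be designed before the network is known. It is called *scale-free* if it uses no information on the graph or the number of agents. It is *non-collaborative* if the agents exchange no protocol variables. An agent is *non-introspective* if it has no absolute measurement of its own state or output.

For identical saturated agents, global synchronization of neutrally stable agents and double integrators was studied in [3]. General dynamics were treated with multi-hop relays in [4] and with adaptive anti-windup protocols in [5]. Liu, Nojavanzadeh, Saberi and Stoorvogel [1] gave scale-free linear protocols for neutrally stable agents, double integrators and a mixed class. The companion paper [2] covers all stabilizable and detectable agents without exponentially unstable modes, using a nonlinear protocol. Both [1] and [2] require identical agents, a fixed graph and an exchange of protocol variables.

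Heterogeneous networks are harder, even without saturation, and require an internal model [6]. For non-introspective agents, the design in [7] is collaborative, while [8] avoids collaboration for minimum-phase agents. Both use bounds on the graph. The scale-free design in [9] is collaborative and needs introspective agents. Scale-free non-collaborative designs for identical agents include the time-varying protocols of [10] and the adaptive protocols of [11], the latter under assumptions that include relative degree one.

Jointly connected switching graphs are a further difficulty. They are treated for identical unsaturated agents in [12], with an exchange of controller states, and more recently in [13].

In this paper we show that, for global regulation under saturation, the network adds no solvability condition to those of the individual agents. The contributions are as follows.

- We prove necessary conditions on each agent that apply to every controller (Theorem 1).
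- Under the same conditions we construct scale-free non-collaborative protocols for heterogeneous non-introspective agents, on fixed graphs (Theorem 2) and on jointly connected directed graphs with a bounded switching rate (Theorem 3). An agent needs no knowledge of its neighbors' models, dimensions or frequencies. There is no assumption on zeros, relative degree or Jordan block size. We know of no earlier design that covers this class of networks.
- The protocols also admit nonzero steady-state inputs of known frequencies that stay strictly inside the saturation limits.

The agents alternate between listening and acting. While they listen, every tracking error is a sum of exponentials with polynomial amplitudes. An agent can correct the coefficient of one degree without disturbing those of higher degree. The network therefore becomes a cascade of consensus iterations, one for each degree, and the saturation enters only through their step sizes and constraint sets.

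Several ingredients are classical. Cascades of bounded corrections come from [14, 15], projected consensus from [16], contraction over time-varying graphs from [17], and time sharing in decentralized control from [18]. Vanishing gains are used against unknown graphs in [10], and the margin condition on the steady-state input is that of [19].

These are solvability results. We give up the linearity of [1], and we claim no robustness to noise, model errors or clock drift.

### Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $W^+$ for the pseudo-inverse of $W$. An eigenvalue is *critical* if it lies on the imaginary axis. $P_\lambda(A)$ is the spectral projection of $A$ at $\lambda$, and is zero if $\lambda$ is not an eigenvalue. The real matrix $P(A)$ is the sum of $P_\lambda(A)$ over the critical eigenvalues.

A sequence is *negligible* if it is $O(k^{-p})$ for every $p$. We write $\mathrm{neg}$ for any such sequence. Positive constants $c$ may depend on the network and the initial conditions, but not on $k$.

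For a kernel $\psi$, put $\hat\psi^{(l)}(\mu)=\int\psi(s)(-s)^le^{-\mu s}ds$ and $\hat\psi=\hat\psi^{(0)}$. If $f(t)=p(t)e^{\mu t}$ with $p$ a polynomial, Taylor's formula gives

$$(\psi*f)(t)=e^{\mu t}\sum_{l\ge0}\frac{\hat\psi^{(l)}(\mu)}{l!}\,p^{(l)}(t).\tag{1}$$

Graphs have nodes $0,1,\dots,N$, where node $0$ is the exosystem. The edge from $j$ to $i\ge1$ has weight $a_{ij}(t)\ge0$, with $a_{ii}=0$. The expanded Laplacian $\bar L=[\bar\ell_{ij}]_{i,j=1}^N$ has entries $\bar\ell_{ii}=\sum_{j=0}^Na_{ij}$ and $\bar\ell_{ij}=-a_{ij}$ for $i\ne j$.

## 2 Problem Formulation

Consider $N$ agents and an exosystem,

$$\dot x_i=A_ix_i+B_i\sigma(u_i),\quad y_i=C_ix_i,\qquad\quad \dot x_r=A_rx_r,\quad y_r=C_rx_r.\tag{2}$$

Here $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i,y_r\in\mathbb R^q$, and $\sigma$ clips each component to $[-1,1]$. With $y_0=y_r$, the only signal available to agent $i$ is

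$$\bar\zeta_i=\sum_{j=0}^Na_{ij}(t)(y_i-y_j)=\sum_{j=1}^N\bar\ell_{ij}(t)(y_j-y_r).\tag{3}$$

**Definition 1.** $\mathbb G^N$ is the set of time-varying graphs with the following properties.

1. The weights are bounded and piecewise constant, and the number of switching instants in $[t,t+1]$ is bounded uniformly in $t$.
2. There are $T,\alpha_0>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_{ij}\ge\alpha_0$ contain a directed spanning tree rooted at node $0$.

None of these bounds is known to the agents, and the graph may be disconnected at every instant. All fixed graphs admitted in [1] belong to $\mathbb G^N$.

**Problem 1.** Let an exosystem and a set $\mathcal M$ of agent models be given. Assign to each model a causal protocol from $\bar\zeta_i$ to $u_i$, designed from that model alone, such that

$$\lim_{t\to\infty}(y_i-y_r)=0,\qquad\text{and}\qquad \lim_{t\to\infty}x_i=0\ \text{ whenever } x_r(0)=0.\tag{4}$$

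This must hold for every $N$, every choice of agents from $\mathcal M$, every graph in $\mathbb G^N$, and all initial conditions of the agents, the exosystem and the protocols.

**Assumption 1.** $(A_i,B_i)$ is stabilizable, $(A_i,C_i)$ is detectable, and all eigenvalues of $A_i$ lie in the closed left half plane.

Each agent is also given a finite set $\Omega_i$ of points on the imaginary axis, closed under conjugation and possibly empty.

**Assumption 2.** There are matrices $\Pi_i,\Gamma_i$ with

$$\Pi_iA_r=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=C_r,\tag{5}$$

such that $\Gamma_ix_r(t)$ is a trigonometric polynomial with exponents in $\Omega_i$ and $\sup_t|\Gamma_ix_r(t)|_\infty<1$.

**Remark 1.** The protocols do not use $\Pi_i$ or $\Gamma_i$. If (5) holds with $\Gamma_i=0$, then Assumption 2 holds for every $x_r(0)$ with $\Omega_i=\emptyset$. The setting of [1] is the case $A_i=A_r$, $C_i=C_r$, $\Pi_i=I$, $\Gamma_i=0$.

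## 3 Necessary Conditions

**Theorem 1.** *Let $A_r$ have no eigenvalue in the open left half plane. Suppose that a causal controller, possibly centralized and with access to all of $y_1,\dots,y_N,y_r$, achieves (4) for all initial conditions of the agents and the exosystem. Then every agent satisfies Assumption 1, and (5) is solvable with $\Gamma_i=0$.*

*Proof of Theorem 1:* Fix an agent and drop its index. First let $x_r=0$. An uncontrollable mode in the closed right half plane does not decay. A mode in the open right half plane diverges under every bounded input if it starts large enough. Two initial states that differ by an unobservable vector produce the same inputs, so their difference must decay freely. This proves Assumption 1.

Let $\mathcal F\subset L^2([0,1];\mathbb R^q)$ be the finite-dimensional space of functions $s\mapsto Ce^{As}x$, and let $f\perp\mathcal F$. The integral $\int_0^1f(s)^Ty(t+s)\,ds$ depends only on the input on $[t,t+1]$. Hence it is bounded by a constant $c_f$ that is independent of all initial conditions.

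The same integral of $y_r$ equals $\ell^Te^{A_rt}x_r(0)$, where $\ell^T=\int_0^1f(s)^TC_re^{A_rs}ds$. By (4),

$$\limsup_{t\to\infty}|\ell^Te^{A_rt}x_r(0)|\le c_f\quad\text{for all }x_r(0).$$

Scaling $x_r(0)$ gives $\ell^Te^{A_rt}\to0$, and therefore $\ell=0$.

Since $f\perp\mathcal F$ was arbitrary, for each $x_r$ there is an $x$ with $C_re^{A_rt}x_r=Ce^{At}x$ on $[0,1]$, and by analyticity for all $t$. The left side contains no decaying exponentials, so we may take $x\in\operatorname{im}P(A)$. By detectability this $x$ is unique, so $x=\Pi x_r$ for a matrix $\Pi$. Setting $t=0$ gives $C\Pi=C_r$. Differentiating and using uniqueness gives $\Pi A_r=A\Pi$. ∎

## 4 MAS with Fixed Graphs

### 4.1 Protocol design

We drop the index $i$ in this subsection. Let $(S,H)$ be a real observable pair whose outputs $He^{St}w$ are exactly the $\mathbb R^m$-valued trigonometric polynomials with exponents in $\Omega$. Put

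$$\|w\|_*=\sup_t|He^{St}w|_\infty .$$

This norm is invariant under $e^{St}$. If $\Omega=\emptyset$, the variable $w$ is absent. Define

$$\tilde A=\begin{pmatrix}A&BH\\0&S\end{pmatrix},\qquad \tilde C=\begin{pmatrix}C&0\end{pmatrix},\qquad G_{\lambda,d}=\tilde C(\tilde A-\lambda I)^dP_\lambda(\tilde A).$$

Let $\tilde n$ be the size of $\tilde A$, and write vectors in $\mathbb R^{\tilde n}$ as $X=(X^x,X^w)$. Let $G_d$ be obtained by stacking the $G_{\lambda,d}$ over the critical eigenvalues of $\tilde A$. For $d\ge-1$, define the real subspace

$$\mathcal E_d=\{X\in\operatorname{im}P(\tilde A):\ G_lX=0\text{ for all }l>d\}.$$

It consists of the critical states whose free output has polynomial amplitudes of degree at most $d$.

Put $W=\int_0^1e^{As}BB^Te^{A^Ts}ds$. Fix a real Schwartz function $\varphi$ such that, for imaginary $\mu$, $\hat\varphi(\mu)=1$ if $|\mu|\le1$ and $\hat\varphi(\mu)=0$ if $|\mu|\ge2$. Put $\varphi_k(s)=k^{-1/2}\varphi(k^{-1/2}s)$.

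**Protocol 1 (fixed graphs).** The agent runs

$$\dot\tau=1,\qquad \dot w=Sw,\qquad u=Hw+v,$$

where $v=0$ except in item 4 below. Round $k\ge1$ is the interval $2k^2\le\tau<2(k+1)^2$. Its parameters are

$$I_k=[2k^2+k,\ 2k^2+2k],\qquad \tau_k=2k^2+3k+1,\qquad \delta_k=\frac1{\ln(k+2)},\qquad b_k=1-\sqrt{\delta_k}.$$

1. *Start.* At the start of the round, reset $w$ to zero if $\|w\|_*>b_k$.

2. *Listen.* Let $\tau'$ be the midpoint of $I_k$. For each critical eigenvalue $\lambda$ of $\tilde A$ and each $0\le d<\tilde n$, compute
$$z_{\lambda,d}=\int_{I_k}\varphi_k^{(d)}(\tau'-\tau)\,e^{\lambda(\tau_k-\tau)}\,\bar\zeta\,d\tau .$$
Stack these over $\lambda$ into $z_d$.

3. *Plan.* Let $\bar w$ be the value that $w$ will reach at $\tau_k$. For $d=\tilde n-1,\dots,0$ in turn, let $\Delta_d$ be the solution of least norm of
$$\text{minimize }\ |G_d\Delta+\delta_kz_d|\quad\text{subject to}\quad\Delta\in\mathcal E_d,\quad \|\bar w+\Delta^w\|_*\le b_k .\tag{6}$$
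Put $\theta_d=\delta_k/(1+|\Delta_d|)$ and replace $\bar w$ by $\bar w+\theta_d\Delta_d^w$.

4. *Act.* Put $\bar\Delta=\sum_d\theta_d\Delta_d$. On $[\tau_k-1,\tau_k]$ apply
$$v=B^Te^{A^T(\tau_k-\tau)}W^+P(A)\bar\Delta^x .$$
At $\tau_k$, reset $w$ to $\bar w$.

The initial values of $\tau$, $w$ and the stored quantities are arbitrary. Stored quantities are overwritten in each complete round.

The protocol is well defined. In a complete round, convexity keeps $\|\bar w\|_*\le b_k$, so $\Delta=0$ is feasible in (6). The problem depends on $\Delta$ only through $(G_d\Delta,\Delta^w)$. The constraint bounds $\Delta^w$, and comparison with $\Delta=0$ restricts the search to $|G_d\Delta|\le2\delta_k|z_d|$. Hence minimizers exist, and they form a closed convex set. The one of least norm is orthogonal to the kernel of $\Delta\mapsto(G_d\Delta,\Delta^w)$ in $\mathcal E_d$. Therefore

$$|\Delta_d|\le c\,(1+|z_d|).\tag{7}$$

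### 4.2 Synchronization result

**Theorem 2.** *Consider the MAS (2), (3) under Assumptions 1 and 2, and let each agent use Protocol 1. For every $N$, every constant graph in $\mathbb G^N$, and all initial conditions of the agents and protocols:*

1. *$t^p(y_i-y_r)\to0$ for every $p$, and the saturation is inactive after a finite time;*
2. *$x_i-\Pi_ix_r$ is bounded, and tends to zero if $\Omega_i=\emptyset$.*

*Proof of Theorem 2:* Only Step 2 uses that the graph is constant. We write the other steps for any graph in $\mathbb G^N$, so that they also apply in Section 5. Throughout, $k$ is sufficiently large.

**Step 1: error dynamics and timing.** Let $w_i^*$ solve $\dot w_i^*=S_iw_i^*$ with $H_iw_i^*=\Gamma_ix_r$. Its norm $\|w_i^*\|_*$ is a constant less than one. Put

$$X_i=(x_i-\Pi_ix_r,\ w_i-w_i^*),\qquad\text{so that}\qquad y_i-y_r=\tilde C_iX_i .$$

The first component obeys $\dot X_i^x=A_iX_i^x+B_i(\sigma(u_i)-\Gamma_ix_r)$, and the second is bounded. By Assumption 1, $X_i(t)$ grows at most polynomially.

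Since $b_k$ increases, the reset in item 1 can occur only in the first complete round. Afterwards $|H_iw_i|_\infty\le1-\sqrt{\delta_k}$ and $|v_i|\le c\delta_k$ in round $k$. Hence eventually $\sigma(u_i)=u_i$. From then on, $\dot X_i=\tilde A_iX_i$ whenever agent $i$ is not acting.

By stabilizability, $\operatorname{im}P(A_i)\subset\operatorname{im}W_i$. Item 4 therefore adds $(P(A_i)\bar\Delta_i^x,\bar\Delta_i^w)$ to the state that free motion would have produced. The kernel of $P(\tilde A_i)$ is $\ker P(A_i)\times\{0\}$. Thus item 4 adds exactly $\bar\Delta_i$ to $P(\tilde A_i)X_i$.

Let $t_k=2k^2$ in true time, and let $D$ be the largest absolute clock offset. For $k\ge4D$:

- no agent acts on $J_k=[t_k,\,t_k+5k/2]$;
- every listening interval of round $k$ lies in $[t_k+k/2,\,t_k+5k/2]$, and all of them share an interval of length $k/2$;
- every action of round $k$ takes place after $J_k$ and before $t_{k+1}$.

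Let $s_i$ be the true time at which agent $i$ finishes acting in round $k$.

Let $a_{ij}[k]$ be the average of $a_{ij}$ over the listening interval of agent $i$, and let $\bar L[k]$ be the corresponding expanded Laplacian. There is an $\alpha>0$ such that

$$\text{the edges with }a_{ij}[k]\ge\alpha\text{ contain a spanning tree rooted at }0.\tag{8}$$

Indeed, the shared interval contains at least $k/(4T)$ disjoint intervals of length $T$, and each supplies a tree by Definition 1. There are at most $(N+1)^N$ trees. The most frequent one gives (8) with $\alpha=\alpha_0/(4T(N+1)^N)$.

Let $\Lambda$ be the set of critical eigenvalues of all the $\tilde A_j$. From now on, stack each $G_{j,d}$ over all $\lambda\in\Lambda$, which only adds zero rows. With the unitary matrix $U(t)=\operatorname{diag}(e^{\lambda t}I_q)_{\lambda\in\Lambda}$, define

$$g_{j,d}(t)=U(t)^{-1}G_{j,d}X_j(t),\qquad M_d[k]=\max_j|g_{j,d}(t_k)| .$$

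Denote the blocks of $g_{j,d}$ by $g_{j,\lambda,d}$. During free motion,

$$\dot g_{j,d}=g_{j,d+1}.\tag{9}$$

We shall prove the following by descending induction on $d$.

> $(\mathrm H_d)$: $M_d[k]$ and all the $\Delta_{i,d}$ are negligible.

Here $\Delta_{i,d}=0$ for $d\ge\tilde n_i$, so the statement is trivial for $d\ge\max_j\tilde n_j$. Fix $d\ge0$ and assume $(\mathrm H_l)$ for all $l>d$. By (9), free motion from $t_k$ for a time $O(k)$ changes $g_{j,d}$ only negligibly.

**Step 2: the estimates.** We claim that

$$z_{i,d}=U(s_i)\Big(\sum_{j=1}^N\bar\ell_{ij}[k]\,g_{j,d}(t_k)+r_i\Big),\qquad |r_i|\le ck^{-2}M_d[k]+\mathrm{neg}.\tag{10}$$

Blocks of $z_{i,d}$ that agent $i$ does not compute are defined by (10) with zero error. They correspond to zero rows of $G_{i,d}$, so they do not change the solution of (6).

For a computed block, with $t'$ the midpoint of the listening interval in true time,

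$$e^{-\lambda s_i}z_{i,\lambda,d}=\int_{|t-t'|\le k/2}\varphi_k^{(d)}(t'-t)\,e^{-\lambda t}\bar\zeta_i(t)\,dt .$$

The stable modes have decayed freely for a time at least $k/2$, so their contribution is negligible. The remaining part of $e^{-\lambda t}\bar\zeta_i$ is

$$f(t)=\sum_j\bar\ell_{ij}\sum_{\mu\in\Lambda}e^{(\mu-\lambda)t}g_{j,\mu,0}(t).$$

On $J_k$, the $g_{j,\mu,0}$ are polynomials of bounded degree whose coefficients are polynomially bounded in $k$. Continue them to $\mathbb R$. Since $\varphi$ is a Schwartz function, extending the integral to $\mathbb R$ causes a negligible error and gives $(\varphi_k*f^{(d)})(t')$.

For large $k$ we have $\sqrt k\,|\mu-\lambda|>2$ whenever $\mu\ne\lambda$. By (1), convolution with $\varphi_k$ then annihilates the terms with $\mu\ne\lambda$ and reproduces the term with $\mu=\lambda$. The result is

$$\sum_j\bar\ell_{ij}\,g_{j,\lambda,d}(t')=\sum_j\bar\ell_{ij}\,g_{j,\lambda,d}(t_k)+\mathrm{neg},$$

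which proves (10).

**Step 3: a consensus inequality.** Fix agent $i$ and drop its index from the design quantities. Put

$$Y=P(\tilde A)e^{\tilde A(s_i-t_k)}X_i(t_k)+\sum_{l>d}\theta_l\Delta_l .$$

Then $Y^w=\bar w-w^*(s_i)$, where $\bar w$ is the value used in (6) at degree $d$. By the induction hypothesis,

$$G_dY=U(s_i)g_{i,d}(t_k)+\mathrm{neg},\qquad G_lY=\mathrm{neg}\quad(l>d).\tag{11}$$

The distance from a vector to the kernel of a fixed linear map is at most a constant times the norm of its image. Hence there is a $Y'\in\mathcal E_d$ with $Y-Y'$ negligible. The vector $\Delta=-Y'$ is feasible in (6), because

$$\bar w-Y'^w=w^*(s_i)+\mathrm{neg},\qquad \|w^*\|_*<1,\qquad b_k\to1.$$

Now $G_d\Delta_d$ is the point nearest to $-\delta_kz_d$ in the convex set $\{G_d\Delta:\Delta\text{ feasible}\}$, and this set contains $-G_dY'$. Projection onto a convex set does not increase the distance to any point of the set. Therefore

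$$|G_dY+G_d\Delta_d|\le|G_dY-\delta_kz_d|+\mathrm{neg}.$$

The corrections of degree less than $d$ are annihilated by every $G_l$ with $l\ge d$, and $\Delta_d$ is annihilated by every $G_l$ with $l>d$. Using (9), (11) and convexity of the norm, we obtain

$$|g_{i,d}(t_{k+1})|=|G_d(Y+\theta_d\Delta_d)|+\mathrm{neg}\le(1-\theta_d)|G_dY|+\theta_d|G_dY-\delta_kz_d|+\mathrm{neg}.$$

Insert (10) and (11), and note that $\delta_k\bar\ell_{ii}[k]\le1/2$. With $\gamma[k]=(|g_{i,d}(t_k)|)_{i=1}^N$ and $\varepsilon_i[k]=\theta_{i,d}\delta_k$, we get, componentwise,

$$\gamma[k+1]\le R_k\gamma[k]+\big(ck^{-2}M_d[k]+\mathrm{neg}\big)\mathbf 1,\qquad R_k=I-\operatorname{diag}(\varepsilon_i[k])\,\bar L[k].\tag{12}$$

The matrix $R_k$ is nonnegative. Its row sums are at most one and its diagonal entries are at least $1/2$.

**Step 4: $M_d$ is negligible.** By (12),

$$M_d[k+1]\le(1+ck^{-2})M_d[k]+\mathrm{neg},$$

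so $M_d$ is bounded. By (10) and (7), the $\Delta_{i,d}$ are bounded as well. Hence $\varepsilon_i[k]\ge c_0\delta_k^2$ for some $c_0>0$. Put $\beta=\alpha c_0\delta_{k+N}^2$, which is at most $1/2$ for large $k$.

Let $\omega^0=0$ and $\omega^l=\mathbf 1-R_{k+l-1}\cdots R_k\mathbf 1\ge0$, and adjoin the entry $\omega_0^l=1$ for node $0$. With the coefficients of round $k+l$,

$$\omega_i^{l+1}=(1-\varepsilon_i\bar\ell_{ii})\,\omega_i^l+\varepsilon_i\sum_{j=0}^Na_{ij}\,\omega_j^l .$$

Consider the set of nodes with $\omega_i^l\ge\beta^l$. It contains node $0$, and it loses no node as $l$ increases. By (8), it gains at least one node at each step until it contains all of them. Thus the row sums of $R_{k+N-1}\cdots R_k$ are at most $1-\beta^N$. Iterating (12) gives

$$M_d[k+N]\le(1-\beta^N+ck^{-2})M_d[k]+\mathrm{neg}.$$

The number $\beta^N$ is of order $(\ln k)^{-2N}$. For any fixed $p$ we therefore have $(1+N/k)^p(1-\beta^N+ck^{-2})\le1$ for large $k$, and so

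$$(k+N)^pM_d[k+N]\le k^pM_d[k]+\mathrm{neg}.$$

Hence $k^pM_d[k]$ is bounded for every $p$.

**Step 5: $\Delta_d$ is negligible.** Fix agent $i$ again. By Step 4, (10) and (11), both $z_d$ and $G_dY$ are negligible. So there is a $Y''\in\mathcal E_{d-1}$ with $Y-Y''$ negligible. This vector is polynomially bounded in $k$. Moreover, $\|\bar w-Y''^w\|_*\le b_k-\rho$ for a fixed $\rho>0$.

Let $\Delta^0$ be the least-norm minimizer of the objective in (6) over all of $\mathcal E_d$. It is a fixed real-linear function of $\delta_kz_d$, so it is negligible. Put

$$\eta=\|(\Delta^0)^w\|_*/\rho,\qquad \Delta^1=\Delta^0-\eta Y''.$$

Then $\eta$ and $\Delta^1$ are negligible, $G_d\Delta^1=G_d\Delta^0$, and

$$\|\bar w+(\Delta^1)^w\|_*\le(1-\eta)b_k+\eta(b_k-\rho)+\eta\rho=b_k .$$

So $\Delta^1$ solves (6), and $|\Delta_d|\le|\Delta^1|$. This proves $(\mathrm H_d)$ and completes the induction.

**Step 6: conclusion.** All corrections are negligible. Hence, uniformly for $t\in[t_k,t_{k+1}]$,

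$$X_i(t)=e^{\tilde A_i(t-t_k)}X_i(t_k)+\mathrm{neg}.$$

The state is polynomially bounded and $t_{k+1}-t_k=4k+2$, so the stable part of $X_i(t_k)$ is negligible. Since every $M_d$ is negligible, its critical part is at negligible distance from $\mathcal E_{-1}$.

The subspace $\mathcal E_{-1}$ is $\tilde A_i$-invariant and lies in $\ker\tilde C_i$. Thus the distance from $X_i(t)$ to $\mathcal E_{-1}$ decays faster than every power of $t$, and so does $y_i-y_r$.

Finally, detectability of $(A_i,C_i)$ makes $X\mapsto X^w$ injective on $\mathcal E_{-1}$. Since $X_i^w$ is bounded, $X_i$ is bounded. If $\Omega_i=\emptyset$, then $\mathcal E_{-1}=\{0\}$ and $X_i\to0$. ∎

## 5 MAS with Switching Graphs

### 5.1 Protocol design

Switching weights mix frequencies and degrees, so a long filter can no longer separate them. We use many short filters and discard the outliers.

**Lemma 1.** *For each $k\ge1$ there is a real $\psi_k\in C_c^\infty(0,k^{-4})$ such that, for $0\le l\le k$,*

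$$|(\hat\psi_k-1)^{(l)}(0)|\le e^{-k},\qquad |\hat\psi_k^{(l)}(\mu)|\le e^{-k}\quad\text{for all }\mu\in\mathcal D_k,$$

*where $\mathcal D_k=\{\mu:\operatorname{Re}\mu\le0,\ 1/k\le|\mu|\le k\}$.*

*Proof of Lemma 1:* We use Runge's theorem [20, Ch. 13]: a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.

Choose $\phi\in C_c^\infty(0,k^{-4})$ with $\int\phi=1$. For small $r>0$, the closed $r$-neighborhood $K$ of $\{0\}\cup\mathcal D_k$ is the disjoint union of a disc and a thickened half annulus. Its complement is connected, and $\hat\phi$ has no zero on the disc.

Approximate on $K$, by a polynomial $p$, the function that equals $1/\hat\phi$ near the disc and $0$ near the other component. The kernel $p(d/ds)\phi$ has transform $p\hat\phi$. If the approximation is close enough, Cauchy's estimates give the stated bounds. These bounds are symmetric under conjugation, so the real part of the kernel also satisfies them. ∎

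The kernels $\psi_k$ depend on neither the agents nor the graph.

**Protocol 2 (switching graphs).** Use Protocol 1 with item 2 replaced by the following.

Divide $I_k$ into $k^5$ windows of length $k^{-4}$. For each $\lambda$ and $d$, and each window with right endpoint $\tau'$, compute

$$\int\psi_k^{(d)}(\tau'-\tau)\,e^{\lambda(\tau_k-\tau)}\,\bar\zeta\,d\tau .\tag{13}$$

Discard the $k^2$ values of largest norm, breaking ties by order. Let $z_{\lambda,d}$ be the sum of the remaining values divided by $k^5$.

### 5.2 Synchronization result

**Theorem 3.** *Consider the MAS (2), (3) under Assumptions 1 and 2, and let each agent use Protocol 2. Then both conclusions of Theorem 2 hold for every $N$, every graph in $\mathbb G^N$, and all initial conditions of the agents and protocols.*

*Proof of Theorem 3:* Steps 1 and 3–6 of the previous proof apply without change. It remains to prove (10), assuming $(\mathrm H_l)$ for all $l>d$.

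Fix $i$ and $\lambda$. Multiply the values (13) by $e^{-\lambda s_i}$, which does not change their norms, and call the results $Z_1,\dots,Z_{k^5}$. Let $\bar\ell_{ij}^{\,\nu}$ be the average of $\bar\ell_{ij}$ over window $\nu$, and put

$$Z_\nu^0=\sum_j\bar\ell_{ij}^{\,\nu}\,g_{j,\lambda,d}(t_k).$$

The mean of the $Z_\nu^0$ is exactly $\sum_j\bar\ell_{ij}[k]\,g_{j,\lambda,d}(t_k)$.

Call a window *clean* if its interior contains no switching instant. By Definition 1, only $O(k)$ windows are not clean, hence at most $k^2$ for large $k$.

On a clean window with right endpoint $t'$ in true time, $Z_\nu=(\psi_k*f^{(d)})(t')$, where $f(t)=e^{-\lambda t}\bar\zeta_i(t)$. All agents move freely on $J_k$. So $f^{(d)}$ is a sum of terms $p_\mu(t)e^{(\mu-\lambda)t}$, where $\mu$ ranges over all eigenvalues of the $\tilde A_j$, including the stable ones. The degrees of the $p_\mu$ are bounded, and the values $p_\mu^{(l)}(t')e^{(\mu-\lambda)t'}$ are polynomially bounded in $k$.

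For large $k$, every nonzero $\mu-\lambda$ lies in $\mathcal D_k$. By (1) and Lemma 1, uniformly over the clean windows,

$$Z_\nu=\sum_j\bar\ell_{ij}^{\,\nu}\,g_{j,\lambda,d}(t')+\mathrm{neg}=Z_\nu^0+\mathrm{neg}.$$

In particular, all clean $Z_\nu$ and all $Z_\nu^0$ have norm at most some $Q=cM_d[k]+\mathrm{neg}$.

Suppose a window that is not clean is retained. Then at most $k^2-1$ of the discarded windows are not clean, so at least one discarded window is clean. The retained value is no larger in norm than the value of that window. Thus every retained $Z_\nu$ has norm at most $Q$.

At most $2k^2$ windows are discarded or not clean, and each contributes an error of at most $2Q$ to the sum. Consequently

$$\Big|e^{-\lambda s_i}z_{i,\lambda,d}-\sum_j\bar\ell_{ij}[k]\,g_{j,\lambda,d}(t_k)\Big|\le4k^{-3}Q+\mathrm{neg}.$$

This proves (10). ∎

**Corollary 1.** *Let $A_r$ have no eigenvalue in the open left half plane. Problem 1 is solvable if and only if every model in $\mathcal M$ satisfies Assumption 1 and admits a solution of (5) with $\Gamma_i=0$. In that case Protocol 2 with $\Omega_i=\emptyset$ solves it.*

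*Proof of Corollary 1:* Necessity follows from Theorem 1 with $N=1$. Sufficiency follows from Theorem 3 and Remark 1. ∎

**Remark 2.** Piecewise constant weights cannot be replaced by smooth ones, at least for protocols that, from some initial state, apply zero input as long as they measure zero.

Take two harmonic oscillators with free outputs $y_1=\sin t$ and $y_2=\cos t$, and let $y_r=0$. Let $h_1,h_2\ge0$ be smooth, nonzero and $2\pi$-periodic, supported modulo $2\pi$ in $(0,\pi/4)$ and $(\pi/4,\pi/2)$ respectively. Put

$$a_{10}=h_1(y_2-y_1),\quad a_{12}=h_1y_1,\qquad a_{20}=h_2(y_1-y_2),\quad a_{21}=h_2y_2 .$$

These weights are nonnegative and bounded, and they satisfy item 2 of Definition 1. Yet $\bar\zeta_1=\bar\zeta_2\equiv0$, so such a protocol never acts.

## 6 Examples

Both examples are worked out analytically.

### Example 1: Chains of integrators

Let all agents and the exosystem be chains of $n$ integrators with position output, and take $\Omega_i=\emptyset$. For $n\ge3$ these agents lie outside the three classes of [1].

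The only critical eigenvalue is $0$. With $e_1,\dots,e_n$ the standard basis, $G_d=e_{d+1}^T$ and $\mathcal E_d=\operatorname{span}(e_1,\dots,e_{d+1})$. Problem (6) gives $\Delta_d=-\delta_kz_de_{d+1}$. In round $k$, each agent therefore shifts the $d$th derivative of its output by

$$-\frac{\delta_k^2\,z_d}{1+\delta_k|z_d|},\qquad d=0,\dots,n-1 .$$

With Protocol 2, Theorem 3 gives $x_i-x_r\to0$ from all initial conditions and on every graph in $\mathbb G^N$.

### Example 2: A heterogeneous network

Let $y_r$ be constant, and take minimal realizations of

$$\frac1{s^3},\qquad \frac1s,\qquad \frac{1-s}{s(s^2+1)^2},\qquad \frac1{s+1}.$$

Activate the edges $0\to1$, $1\to2$, $2\to3$, $3\to4$, $4\to1$ cyclically, one at a time, each for one time unit.

The first three agents satisfy (5) with $\Gamma_i=0$. The third is non-minimum phase and has growing oscillations at a frequency unknown to the other agents.

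The fourth agent needs the steady-state input $y_r$, so we take $\Omega_4=\{0\}$. For this agent $v=0$, and (6) moves $w$ toward the point of $[-b_k,b_k]$ nearest to $w-\delta_kz_0$.

By Theorem 3, all four outputs converge to $y_r$ from all initial conditions of the agents and protocols whenever $|y_r|<1$. For $|y_r|>1$, no controller can make the fourth agent track.
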